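\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[ruled,noline,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\arcsinh}{arcsinh}
\newcommand{\R}{\mathbb R}
\newcommand{\mA}{\mathbf A}\newcommand{\mB}{\mathbf B}\newcommand{\mF}{\mathbf F}
\newcommand{\mG}{\mathbf G}\newcommand{\mH}{\mathbf H}\newcommand{\mI}{\mathbf I}
\newcommand{\mJ}{\mathbf J}\newcommand{\mK}{\mathbf K}\newcommand{\mM}{\mathbf M}
\newcommand{\mN}{\mathbf N}\newcommand{\mP}{\mathbf P}\newcommand{\mQ}{\mathbf Q}
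\newcommand{\mS}{\mathbf S}\newcommand{\mT}{\mathbf T}\newcommand{\mU}{\mathbf U}
\newcommand{\mV}{\mathbf V}\newcommand{\mW}{\mathbf W}\newcommand{\mX}{\mathbf X}
\newcommand{\mY}{\mathbf Y}\newcommand{\mTh}{\boldsymbol\Theta}
\newcommand{\mD}{\boldsymbol\Delta}\newcommand{\mPi}{\boldsymbol\Pi}
\newcommand{\tA}{\widetilde{\mathbf A}}\newcommand{\tK}{\widetilde{\mathbf K}}
\newcommand{\vb}{\mathbf b}\newcommand{\vc}{\mathbf c}\newcommand{\vd}{\mathbf d}
\newcommand{\ve}{\mathbf e}\newcommand{\vf}{\mathbf f}\newcommand{\vg}{\mathbf g}
\newcommand{\vr}{\mathbf r}\newcommand{\vu}{\mathbf u}\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}\newcommand{\vx}{\mathbf x}\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}\newcommand{\zero}{\mathbf 0}
\newcommand{\cD}{\mathcal D}\newcommand{\cK}{\mathcal K}\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}\newcommand{\cW}{\mathcal W}\newcommand{\cZ}{\mathcal Z}

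\title{TriMR with deflated restarting for symmetric quasi-definite linear systems:
global convergence at a nearly optimal worst-case rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TriMR is a minimal residual method that exploits the block structure of symmetric
quasi-definite (SQD) linear systems. Du and Fan equipped its Galerkin counterpart
TriCG with deflated restarting and left open the construction of a
structure-preserving deflation technique for TriMR. We give such a technique,
together with a global convergence theory. The resulting method restarts after
every $p\ge 11$ iterations, retains $k$ approximate elliptic singular triplets, and
stores $O(p+k)$ vectors. Suppose that all but $k$ elliptic singular values of the
off-diagonal block are at most $\mu$, and let
$L=\log(1/\varepsilon)/\arcsinh(1/\mu)$. In exact arithmetic the method reduces
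every residual by the factor $\varepsilon$ within $\frac{p}{p-10}(2k+L)+p$
iterations. It does not need to know $\mu$, and nothing is assumed about gaps, the
size of the $k$ largest values, or the accuracy of the retained triplets. In
sufficiently large dimension, every deterministic method needs $2k+L-2$ products
with the coefficient matrix in the worst case, and restarted MINRES can need
$2\mu^2\log(1/\varepsilon)/p$ iterations even with exact deflation. If the
matrix--vector products are inexact and the other operations are exact, our bound
persists up to an increase of $\mu$ and a residual floor, both linear in the product
error.
\end{abstract}

\section{Introduction}

The subject of this paper is the symmetric quasi-definite (SQD) system
\begin{equation}\label{eq:problem}
\begin{bmatrix}\mM&\mA\\ \mA^\top&-\mN\end{bmatrix}
\begin{bmatrix}\vx\\ \vy\end{bmatrix}=
\begin{bmatrix}\vb\\ \vc\end{bmatrix},
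\end{equation}
with symmetric positive definite $\mM\in\R^{m\times m}$ and $\mN\in\R^{n\times n}$
and arbitrary $\mA\in\R^{m\times n}$. Such systems occur in regularized optimization
and in stabilized discretizations of flow problems \cite{OA}. After block diagonal
preconditioning, their spectrum is determined by the elliptic singular values
$\sigma_1\ge\sigma_2\ge\cdots$ of $\mA$, that is, by the singular values of
$\mM^{-1/2}\mA\mN^{-1/2}$ \cite{Arioli}.

Montoison and Orban \cite{MO} derived the methods TriCG and TriMR for
\eqref{eq:problem} from the generalized Saunders--Simon--Yip (gSSY) process
\cite{SSY}. Both keep separate bases for $\vx$ and $\vy$. Du, Fan, and Zhang
\cite{DFZ} studied their termination, and Du and Fan \cite{DF2} proved
Chebyshev-type bounds for the unrestarted methods in exact arithmetic.

In computations, many large elliptic singular values can make TriCG very slow
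\cite{DF1}. The classical argument by which a large outlier costs only a fixed
number of iterations \cite{AL} does not protect against this. It relies on global
orthogonality, which short recurrences lose under small perturbations; see
\cite{Greenbaum,GS,Chen} for the Lanczos process and CG. Moreover, the outliers have
to be dealt with again for each new right-hand side.

Du and Fan \cite{DF1} therefore proposed TriCG with deflated restarting, in the
tradition of GMRES-DR \cite{Morgan} and Lan-DR \cite{AMNW}. It works with short
reorthogonalized cycles and retains $k$ approximate elliptic singular triplets.
Their analysis bounds the residual in terms of the accuracy of these triplets and
does not estimate the number of iterations. Analyses of deflation for other methods
likewise tend to assume a good deflation space \cite{Parks,KR}. The paper \cite{DF1}
ends with the problem of finding a deflation technique for TriMR that uses the block
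structure, since the known minimal residual techniques treat the matrix as a whole.

We solve this problem with a method called TriMR-DR($p,k$), where $p\ge11$ is the
number of iterations per cycle. For $\mu>0$ and $0<\varepsilon<1$ put
\begin{equation}\label{eq:rho}
\rho(\mu)=\frac{\mu}{1+\sqrt{1+\mu^2}},\qquad
L(\mu,\varepsilon)=\frac{\log\varepsilon}{\log\rho(\mu)}
=\frac{\log(1/\varepsilon)}{\arcsinh(1/\mu)}\le\sqrt{1+\mu^2}\,\log\frac1\varepsilon .
\end{equation}
Our main result (Theorem~\ref{thm:main}) states that in exact arithmetic, whenever
$\sigma_{k+1}\le\mu$, the residual after $s$ cycles satisfies
\begin{equation}\label{eq:intro}
\|\vr_s\|_{\mH^{-1}}\le\rho(\mu)^{\,s(p-10)-2k}\,\|\vr_0\|_{\mH^{-1}},
\qquad \mH=\diag(\mM,\mN).
\end{equation}
Thus each outlier costs two iterations, once, and each restart costs ten. The cycle
length need not grow with $k$ or with $\mu$. Up to the restart cost, \eqref{eq:intro}
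is the best worst-case bound for deterministic methods based on products with the
coefficient matrix in large dimension, even with unlimited storage
(Theorem~\ref{thm:lower}). Unlike the classical outlier argument, the proof does not
use orthogonality between all the vectors generated. As a result, the bound survives
errors in the matrix--vector products, provided the other operations are exact
(Theorem~\ref{thm:inexact}).

The proof has two parts. First, the search space of TriMR contains a Krylov space of
a shifted skew-symmetric matrix, and for such a matrix short cycles are almost as
effective as long ones. Here we use the extremal polynomials of Freund and
Ruscheweyh \cite{FR}; a related effect is known for extragradient methods
\cite{Azizian}. The second part is new to our knowledge. We extract triplets so that
the deflated system is again SQD and triplets from different cycles decouple
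exactly. A cycle can then be slow only by adding triplets with values above $\mu$,
and interlacing allows at most $k$ of those. The triplets are not required to
converge. Projecting out a space whose preimage is known is the device of GCRO
\cite{deSturler} and GCRO-DR \cite{Parks}.

Section~\ref{sec:ssy} recalls the gSSY process and analyzes one cycle of TriMR.
Section~\ref{sec:deflation} develops the deflation technique, and
Section~\ref{sec:method} contains the algorithm and the main theorem.
Sections~\ref{sec:inexact} and~\ref{sec:mrhs} treat inexact products and multiple
right-hand sides. Lower bounds are proved in Section~\ref{sec:lower}, and
Section~\ref{sec:conclusion} concludes.

\emph{Notation}. Bold capitals are matrices, bold lowercase letters are vectors, and
calligraphic letters are subspaces. The 2-norm is $\|\cdot\|$ and the Frobenius norm
is $\|\cdot\|_F$. We set $\sigma_i=0$ for $i>\min\{m,n\}$. A \emph{product subspace}
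of $\R^{m+n}$ has the form $\cU\times\cV$ with $\cU\subseteq\R^m$ and
$\cV\subseteq\R^n$. The number of singular values of $\mB$ that exceed $\mu$ is
$\nu_\mu(\mB)$. By interlacing \cite[Corollary~3.1.3]{HJ}, deleting a row or a column
does not increase $\nu_\mu$ and decreases it by at most one.

\section{The gSSY process and restarted TriMR}\label{sec:ssy}

Scaling \eqref{eq:problem} on both sides by $\mH^{-1/2}$ turns elliptic singular
values into ordinary ones and the $\mH^{-1}$-norm of the residual into the 2-norm. We
therefore take $\mM=\mI$ and $\mN=\mI$ from now on. In the original variables the
algorithms use the $\mM$- and $\mN$-inner products and solves with $\mM$ and $\mN$,
but no square roots. For a matrix $\mB$ define
\[
\mK(\mB)=\begin{bmatrix}\mI&\mB\\ \mB^\top&-\mI\end{bmatrix},\qquad
\mS(\mB)=\begin{bmatrix}\zero&\mB\\ -\mB^\top&\zero\end{bmatrix},\qquad
\mJ=\begin{bmatrix}\mI&\\ &-\mI\end{bmatrix}.
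\]
Then
\begin{equation}\label{eq:identities}
\mK(\mB)=\mJ(\mI+\mS(\mB)),\qquad
\mK(\mB)^2=\diag(\mI+\mB\mB^\top,\ \mI+\mB^\top\mB),
\end{equation}
so $\|\mK(\mB)\vz\|\ge\|\vz\|$ for all $\vz$. We write \eqref{eq:problem} as
$\mK\vz=\vf$ with $\mK=\mK(\mA)$.

Given $\mB$ and $\vr=(\vr^x,\vr^y)$, the gSSY process builds orthonormal bases of the
nested spaces
\[
\cU_0=\cV_0=\{\zero\},\qquad
\cU_{j+1}=\spn\{\vr^x\}+\mB\cV_j,\qquad
\cV_{j+1}=\spn\{\vr^y\}+\mB^\top\cU_j .
\]
By induction, each dimension grows by at most one per step. Step $j$ multiplies the
vector added to $\cV_j$ by $\mB$ and the vector added to $\cU_j$ by $\mB^\top$. If one
of the spaces does not grow, that product is skipped and the process continues.
Breakdown therefore needs no separate treatment, and $\vr^x$ or $\vr^y$ may vanish.

Let $\mU_p$ and $\mV_p$ hold the bases of $\cU_p$ and $\cV_p$, and let
$\mT_p=\mU_p^\top\mB\mV_p$. This matrix is tridiagonal of order $p$ if no breakdown
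occurs. The product subspaces $\cK_j=\cU_j\times\cV_j$ satisfy
\begin{equation}\label{eq:shift}
\mJ\vr\in\cK_1,\qquad \mS(\mB)\cK_j\subseteq\cK_{j+1},\qquad
\mK(\mB)\cK_j\subseteq\cK_{j+1}.
\end{equation}
The $p$th TriMR iterate minimizes $\|\vr-\mK(\mB)\vz\|$ over $\vz\in\cK_p$.

The following polynomials are those of Freund and Ruscheweyh \cite{FR}. We include
the short verification.

\begin{lemma}\label{lem:FR}
For $\mu>0$ and $d\ge2$ there is a real polynomial $\varphi$ of degree at most $d$
with $\varphi(-1)=1$ and $|\varphi(\mathrm{i}t)|\le\rho(\mu)^{d-1}$ for
$-\mu\le t\le\mu$.
\end{lemma}

\begin{proof}
Let $\rho=\rho(\mu)$, so that $1/\rho-\rho=2/\mu$. Put $x=\frac\mu2(w-1/w)$. The
functions $P_l=w^l+(-1/w)^l$ satisfy $P_0=2$, $P_1=2x/\mu$, and
$P_{l+1}=(2x/\mu)P_l+P_{l-1}$, so $P_l$ is a real polynomial of degree $l$ in $x$.
With $h(w)=w^{d-2}(w-\rho)^2$, it follows that $\Phi(x)=h(w)+h(-1/w)$ is a real
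polynomial of degree at most $d$. The value $w=\rho$ gives $x=-1$ and
$|\Phi(-1)|=\rho^{-d}(1+\rho^2)^2$. Each $x=\mathrm{i}t$ with $|t|\le\mu$ comes from
some $w$ with $|w|=1$, and then
\[
|\Phi(x)|\le|w-\rho|^2+|w+\rho|^2=2(1+\rho^2).
\]
Hence $\varphi=\Phi/\Phi(-1)$ satisfies
$|\varphi(\mathrm{i}t)|\le2\rho^d/(1+\rho^2)\le\rho^{d-1}$.
\end{proof}

A bound with a leading factor $2$ says nothing about cycles that are much shorter
than $\mu$. Lemma~\ref{lem:FR} has no such factor. We now combine it with the usual
polynomial factors for outliers \cite{AL}, applied to $\mT_p$ in place of $\mB$.

\begin{lemma}\label{lem:cycle}
For all $\mB$, $\vr$, $p\ge1$, and $\mu>0$,
\[
\min_{\vz\in\cK_p}\|\vr-\mK(\mB)\vz\|\le\rho(\mu)^{\,p-2-2\nu_\mu(\mT_p)}\,\|\vr\| .
\]
\end{lemma}

\begin{proof}
Let $\tau_1,\dots,\tau_\nu$ be the singular values of $\mT_p$ above $\mu$, and let
$d=p-1-2\nu$. If $d\le1$, take $\vz=\zero$. Otherwise take $\varphi$ from
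Lemma~\ref{lem:FR} and set
\[
\psi(x)=\varphi(x)\prod_{i=1}^{\nu}\frac{x^2+\tau_i^2}{1+\tau_i^2}.
\]
Since $\psi(-1)=1$ and $\deg\psi\le p-1$, we can write $\psi(x)=1-(1+x)\chi(x)$ with
$\deg\chi\le p-2$. Let $\mS=\mS(\mB)$ and $\vz=\chi(\mS)\mJ\vr$. By
\eqref{eq:identities} and \eqref{eq:shift}, $\vz\in\cK_p$ and
$\vr-\mK(\mB)\vz=\mJ\psi(\mS)\mJ\vr$.

Let $\mW=\diag(\mU_p,\mV_p)$, so that $\mW^\top\mS\mW=\mS(\mT_p)$. For $l\le p-1$ the
vector $\mS^l\mJ\vr$ lies in $\cK_p=\range(\mW)$. Induction on $l$ gives
$\mS^l\mJ\vr=\mW\,\mS(\mT_p)^l\,\mW^\top\mJ\vr$, and therefore
\[
\|\vr-\mK(\mB)\vz\|\le\|\psi(\mS(\mT_p))\|\,\|\vr\|.
\]
The matrix $\mS(\mT_p)$ is skew-symmetric. Its eigenvalues are $\pm\mathrm{i}\tau_i$,
where $\psi$ vanishes, and numbers $\mathrm{i}t$ with $|t|\le\mu$. At the latter each
factor in the product lies in $[0,1]$, so $|\psi(\mathrm{i}t)|\le\rho(\mu)^{d-1}$.
\end{proof}

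\section{Deflation with inexact elliptic singular triplets}\label{sec:deflation}

A \emph{deflation state} for $\mA$ consists of a product subspace $\cW$ and matrices
$\mU\in\R^{m\times\ell}$ and $\mV\in\R^{n\times\ell}$ with orthonormal columns such
that
\begin{equation}\label{eq:state}
\mU^\top\mA\mV=\mTh=\diag(\theta_1,\dots,\theta_\ell),\quad\theta_i\ge0,\qquad
\cZ:=\range(\mU)\times\range(\mV)\subseteq\cW\cap\mK\cW .
\end{equation}
The case $\ell=0$ is allowed. We call the $(\theta_i,\vu_i,\vv_i)$ the triplets of
the state. They need not be close to singular triplets of $\mA$.

Let $\mP$ and $\mQ$ be the orthogonal projectors with
\begin{equation}\label{eq:proj}
\range(\mP)=\range\bigl([\,\mU\ \ \mA\mV\,]\bigr)^\perp,\qquad
\range(\mQ)=\range\bigl([\,\mV\ \ \mA^\top\mU\,]\bigr)^\perp,
\end{equation}
and put
\[
\mPi=\diag(\mP,\mQ),\qquad\tA=\mP\mA\mQ,\qquad\tK=\mK(\tA).
\]
The deflated matrix $\tK$ is SQD with the same diagonal blocks as $\mK$. For exact
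singular triplets, \eqref{eq:proj} gives the projectors of \cite{DF1}. For inexact
ones the extra columns matter. If $\mA=\diag(\sigma,0)$ and
$\vu_1=\vv_1=(1,1)/\sqrt2$, then projecting out only $\vu_1$ and $\vv_1$ leaves a
matrix of norm $\sigma/2$, whereas $\tA=\zero$.

Fix a vector $\vr$ and $p\ge3$. In the rest of this section, $\cU_j$, $\cV_j$,
$\cK_j$, and $\mT_p$ belong to the gSSY process for $\tA$ and $\mPi\vr$, and
\[
\cW^+=\cW+\cK_p .
\]
This is again a product subspace, and $\cK_p\subseteq\range(\mPi)$ by construction.

\begin{lemma}\label{lem:lift}
We have $\tK\cK_p\subseteq\mK\cW^+$, and for every $\mu>0$,
\[
\min_{\vd\in\cW^+}\|\vr-\mK\vd\|\le\rho(\mu)^{\,p-2-2\nu_\mu(\mT_p)}\,\|\vr\| .
\]
\end{lemma}

\begin{proof}
Since $\mK(\vu,\zero)=(\vu,\mA^\top\vu)$ and $\mK(\zero,\vv)=(\mA\vv,-\vv)$, we have
$\range(\mI-\mPi)=\cZ+\mK\cZ$. By \eqref{eq:state}, this space is contained in
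$\mK\cW$. For $\vz\in\cK_p$ we have $\mPi\vz=\vz$, hence
\[
\tK\vz=\mPi\mK\vz=\mK\vz-(\mI-\mPi)\mK\vz\in\mK\cW^+ .
\]
It follows that $(\mI-\mPi)\vr+\tK\vz=\mK\vd$ for some $\vd\in\cW^+$, and then
$\vr-\mK\vd=\mPi\vr-\tK\vz$. Now apply Lemma~\ref{lem:cycle} to $\tA$ and $\mPi\vr$.
\end{proof}

New triplets must come from a product subspace on which both $\mK$ and $\mK^{-1}$ are
known. The space $\tK\cK_{p-1}$, which is associated with harmonic Ritz extraction,
has a known preimage but is in general not a product subspace. By
\eqref{eq:identities}, a second multiplication restores the block structure:
\begin{equation}\label{eq:D}
\cD=\tK^2\cK_{p-2}=(\mI+\tA\tA^\top)\,\cU_{p-2}\ \times\ (\mI+\tA^\top\tA)\,\cV_{p-2}.
\end{equation}
Take orthonormal bases of the two factors in \eqref{eq:D} and compute a thin SVD of
the compression of $\mA$ to them. This yields $\mU'$ and $\mV'$ with orthonormal
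columns in the two factors and a nonnegative diagonal matrix
$\mTh'=\mU'^\top\mA\mV'$. The factors are spanned by leading columns of
$\mU_p(\mI+\mT_p\mT_p^\top)$ and $\mV_p(\mI+\mT_p^\top\mT_p)$, so this is a
computation with matrices of order at most $p$.

\begin{theorem}\label{thm:extract}
The new triplets have the following properties.
\begin{enumerate}
\item[\rm(i)] $\cD\subseteq\cW^+\cap\mK\cW^+$.
\item[\rm(ii)] $[\,\mU\ \ \mU'\,]$ and $[\,\mV\ \ \mV'\,]$ have orthonormal columns,
and $[\,\mU\ \ \mU'\,]^\top\mA\,[\,\mV\ \ \mV'\,]=\diag(\mTh,\mTh')$.
\item[\rm(iii)] For every $\mu>0$,
\[
\nu_\mu(\mT_p)-4\ \le\ \nu_\mu(\mTh')\ \le\ \nu_\mu(\mA)-\nu_\mu(\mTh).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:shift}, $\cD\subseteq\cK_p\subseteq\cW^+$ and
$\cD\subseteq\tK\cK_{p-1}$. Lemma~\ref{lem:lift} then gives (i).

Since $\cD\subseteq\range(\mPi)$, the columns of $\mU'$ are orthogonal to those of
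$\mU$ and $\mA\mV$, and the columns of $\mV'$ are orthogonal to those of $\mV$ and
$\mA^\top\mU$. This is (ii).

The upper bound in (iii) follows from (ii) by interlacing. For the lower bound, note
that $\mI+\tA\tA^\top$ is nonsingular. The first factor of $\cD$ therefore has the
dimension of $\cU_{p-2}$, and so has codimension at most two in $\cU_p$. The same
holds for the second factor in $\cV_p$. Also $\mT_p=\mU_p^\top\mA\mV_p$, because
$\cK_p\subseteq\range(\mPi)$. Hence, after orthogonal changes of basis, the
compression of $\mA$ to the two factors arises from $\mT_p$ by deleting at most two
rows and two columns.
\end{proof}

To restart, we keep among the old and new triplets the $k$ with the largest values,
or all of them if there are fewer than $k$. Call the result
$(\mTh_{\rm new},\mU_{\rm new},\mV_{\rm new})$, and put
$\cZ_{\rm new}=\range(\mU_{\rm new})\times\range(\mV_{\rm new})$. Let $\cW_{\rm new}$
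be the smallest product subspace that contains $\cZ_{\rm new}+\mK^{-1}\cZ_{\rm new}$.

\begin{proposition}\label{prop:cycle}
These data form a deflation state for $\mA$. The space $\cW_{\rm new}$ is contained
in $\cW^+$, and each of its factors has dimension at most $3k$. If $\mu>0$ and
$\nu_\mu(\mA)\le k$, then $g=\nu_\mu(\mTh_{\rm new})-\nu_\mu(\mTh)$ is nonnegative and
\begin{equation}\label{eq:onecycle}
\min_{\vd\in\cW^+}\|\vr-\mK\vd\|\le\rho(\mu)^{\,p-10-2g}\,\|\vr\| .
\end{equation}
\end{proposition}

\begin{proof}
The conditions \eqref{eq:state} follow from Theorem~\ref{thm:extract}(ii) and the
definition of $\cW_{\rm new}$. By \eqref{eq:state} and Theorem~\ref{thm:extract}(i),
$\cZ_{\rm new}\subseteq\cZ+\cD\subseteq\cW^+\cap\mK\cW^+$. So the product subspace
$\cW^+$ contains $\cZ_{\rm new}+\mK^{-1}\cZ_{\rm new}$, and hence $\cW_{\rm new}$. The
first factor of $\cW_{\rm new}$ is spanned by the columns of $\mU_{\rm new}$ and the
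first blocks of at most $2k$ basis vectors of $\mK^{-1}\cZ_{\rm new}$. The second
factor is treated in the same way.

If $\nu_\mu(\mA)\le k$, then by Theorem~\ref{thm:extract}(iii) at most $k$ of the old
and new values exceed $\mu$. None of these is discarded. Thus $g=\nu_\mu(\mTh')\ge0$
and $\nu_\mu(\mT_p)\le g+4$, and \eqref{eq:onecycle} follows from
Lemma~\ref{lem:lift}.
\end{proof}

\section{TriMR with deflated restarting}\label{sec:method}

We represent $\cW=\range(\mX)\times\range(\mY)$ by matrices with orthonormal columns
and store $\mF=\mA\mY$ and $\mG=\mA^\top\mX$. Then
\begin{equation}\label{eq:stored}
\mK\begin{bmatrix}\mX&\\ &\mY\end{bmatrix}=
\begin{bmatrix}\mX&\mF\\ \mG&-\mY\end{bmatrix}.
\end{equation}
Every product $\mA\vv$ is evaluated as $\mF\mY^\top\vv$. If $\vv\notin\range(\mY)$, we
first normalize $(\mI-\mY\mY^\top)\vv$ to a unit vector $\vy$, compute $\vg=\mA\vy$,
and set
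\begin{equation}\label{eq:append}
\mY\leftarrow[\,\mY\ \ \vy\,],\qquad
\mF\leftarrow[\,\mF\ \ \ (\mI-\mX\mX^\top)\vg+\mX\mG^\top\vy\,].
\end{equation}
Products with $\mA^\top$ are handled by exchanging the roles of $(\mA,\mY,\mF)$ and
$(\mA^\top,\mX,\mG)$. With exact products the new column of $\mF$ is simply $\vg$; the
form \eqref{eq:append} is needed in Section~\ref{sec:inexact}. The method is stated
in Algorithm~\ref{alg:trimrdr}.

\begin{algorithm}[htbp]
\caption{TriMR with deflated restarting: TriMR-DR($p,k$)}\label{alg:trimrdr}
\KwIn{$\mA$, $\vf$, cycle length $p\ge11$, number of triplets $k\ge0$}
$\vz_0=\zero$, $\vr_0=\vf$; let $\mU,\mV,\mTh,\mX,\mY,\mF,\mG$ be empty\;
\For{$i=1,2,\dots$}{
Form $\mP$ and $\mQ$ from \eqref{eq:proj}\;
Take $p$ gSSY steps for $\tA$ and $\mPi\vr_{i-1}$, using \eqref{eq:append} for the
products; this enlarges $\cW$ to $\cW^+$\;
Using \eqref{eq:stored}, find $\vd_i\in\cW^+$ that minimizes
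$\|\vr_{i-1}-\mK\vd_i\|$\;
$\vz_i=\vz_{i-1}+\vd_i$, \ $\vr_i=\vr_{i-1}-\mK\vd_i$\;
Compute the triplets $(\mTh',\mU',\mV')$ on the space \eqref{eq:D}\;
Keep the (at most) $k$ old and new triplets with the largest values\;
Using \eqref{eq:stored}, find $\mK^{-1}\cZ_{\rm new}\subseteq\cW^+$\;
Replace $\mX,\mY$ by orthonormal bases of the factors of $\cW_{\rm new}$, and apply
the same column transformations to $\mG,\mF$\;
}
\end{algorithm}

Only the gSSY steps access $\mA$. We call each such step an iteration. It takes at
most one product with $\mA$ and one with $\mA^\top$, and both can be read off from a
single product with $\mK$. Each of $\mX,\mY,\mF,\mG$ has at most $3k+p$ columns. The
storage is thus $O((m+n)(k+p))$, and a cycle takes $O((m+n)(k+p)^2)$ operations
besides the products. The first cycle is TriMR, and for $k=0$ the method is restarted
TriMR.

\begin{theorem}\label{thm:main}
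Run TriMR-DR($p,k$) in exact arithmetic with $p\ge11$. Let $0\le j\le k$, and let
$\mu>0$ satisfy $\sigma_{j+1}\le\mu$. Then, for every $\vf$ and every $s\ge0$,
\begin{equation}\label{eq:main}
\|\vf-\mK\vz_s\|\le\rho(\mu)^{\,s(p-10)-2j}\,\|\vf\| .
\end{equation}
In particular, for $0<\varepsilon<1$ the residual norm is at most
$\varepsilon\|\vf\|$ after no more than
\[
\frac{p}{p-10}\bigl(2j+L(\mu,\varepsilon)\bigr)+p
\]
iterations.
\end{theorem}

\begin{proof}
The empty initial data form a deflation state. By Proposition~\ref{prop:cycle}, so do
the data after every cycle. Let $\mTh_i$ contain the values retained after cycle $i$,
with $\mTh_0$ empty, and let $g_i=\nu_\mu(\mTh_i)-\nu_\mu(\mTh_{i-1})$. Since
$\nu_\mu(\mA)\le j\le k$, inequality \eqref{eq:onecycle} gives
\[
\|\vr_i\|\le\rho(\mu)^{\,p-10-2g_i}\,\|\vr_{i-1}\|,\qquad\text{where}\qquad
\sum_{i=1}^s g_i=\nu_\mu(\mTh_s)\le\nu_\mu(\mA)\le j .
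\]
Multiplying these inequalities proves \eqref{eq:main}. For the last assertion take
$s=\lceil(2j+L(\mu,\varepsilon))/(p-10)\rceil$.
\end{proof}

\begin{remark}
The algorithm uses neither $j$ nor $\mu$, so a single run satisfies \eqref{eq:main}
for all admissible pairs. Choosing $k$ too large does not weaken the bound. The first
test matrix of \cite{DF1} has $\sigma_1=10^5$ and $\sigma_{61}=800$. With $k=60$ and
$p=80$, Theorem~\ref{thm:main} guarantees a relative residual of $10^{-8}$ after $213$
cycles, or $17\,040$ iterations. The count $L(\sigma_1,10^{-8})$ based on $\sigma_1$
is about $1.8\times10^6$.
\end{remark}

\section{Inexact matrix--vector products}\label{sec:inexact}

We now assume that the vector $\vg$ in \eqref{eq:append} satisfies only
\begin{equation}\label{eq:error}
\|\vg-\mA\vy\|\le\delta ,
\end{equation}
and likewise for the products with $\mA^\top$. The errors are otherwise arbitrary and
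may depend on the whole history. All other operations are exact. Every occurrence of
$\mA$ or $\mK$ in Algorithm~\ref{alg:trimrdr} is evaluated from $\mF$ and $\mG$, so
$\vr_i$ is now a recursively updated residual.

As is usual for inexact Krylov methods \cite{SS}, we interpret the errors as a
perturbation of the matrix. The update \eqref{eq:append} ensures that a single
perturbation explains the products with both $\mA$ and $\mA^\top$.

\begin{lemma}\label{lem:backward}
At any point of the algorithm, after $q$ products have been computed, there is a
matrix $\mD$ such that
\begin{equation}\label{eq:backward}
\begin{gathered}
\mF=(\mA+\mD)\mY,\qquad \mG=(\mA+\mD)^\top\mX,\\
(\mI-\mX\mX^\top)\mD(\mI-\mY\mY^\top)=\zero,\qquad \|\mD\|_F^2\le q\delta^2 .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Initially $\mD=\zero$. Consider the update \eqref{eq:append}, put $\ve=\vg-\mA\vy$, and
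define
\[
\mD'=\mD+(\mI-\mX\mX^\top)\,\ve\,\vy^\top .
\]
Since $\mY^\top\vy=\zero$, we have $\mD'\mY=\mD\mY$, and clearly
$\mD'^\top\mX=\mD^\top\mX$. The third relation in \eqref{eq:backward} gives
$(\mI-\mX\mX^\top)\mD\vy=\zero$. Therefore
\[
(\mA+\mD')\vy=(\mI-\mX\mX^\top)(\mA\vy+\ve)+\mX\mX^\top(\mA+\mD)\vy
=(\mI-\mX\mX^\top)\vg+\mX\mG^\top\vy,
\]
which is the new column of $\mF$. The third relation holds for $\mD'$ and the
enlarged $\mY$, because both terms of $\mD'$ satisfy it. These two terms are
orthogonal in the Frobenius inner product, again because
$(\mI-\mX\mX^\top)\mD\vy=\zero$. Hence $\|\mD'\|_F^2\le\|\mD\|_F^2+\delta^2$. A product
with $\mA^\top$ is treated by transposition.

At a restart the first two relations are preserved. With the new $\mX$ and $\mY$,
subtract $(\mI-\mX\mX^\top)\mD(\mI-\mY\mY^\top)$ from $\mD$. This leaves $\mD\mY$ and
$\mD^\top\mX$ unchanged and restores the third relation. It is an orthogonal
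projection in the Frobenius inner product, so $\|\mD\|_F$ does not increase.
\end{proof}

\begin{theorem}\label{thm:inexact}
Let $p\ge11$. Suppose that all products satisfy \eqref{eq:error} and that the other
operations are exact. Let $s\ge1$ and $0\le j\le k$, and let $\mu>0$ satisfy
\[
\sigma_{j+1}+\delta\sqrt{2sp}\le\mu .
\]
Then TriMR-DR($p,k$) completes $s$ cycles, and its true residual satisfies
\[
\|\vf-\mK\vz_s\|\le\Bigl(\rho(\mu)^{\,s(p-10)-2j}+\delta s\sqrt{2p}\Bigr)\|\vf\| .
\]
\end{theorem}

\begin{proof}
For $i\le s$ let $\mD_i$ be the matrix of Lemma~\ref{lem:backward} at the end of the
gSSY steps of cycle $i$, and put $\mA_i=\mA+\mD_i$. At most $2sp$ products have been
computed, so $\|\mD_i\|\le\delta\sqrt{2sp}$. Weyl's inequality gives
$\nu_\mu(\mA_i)\le j$.

During a cycle, columns are only appended to $\mX,\mY,\mF,\mG$ until the restart.
Thus every product used in cycle $i$, including those inherited from earlier cycles,
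is an exact product with $\mA_i$ or $\mA_i^\top$. By \eqref{eq:stored}, the conditions
\eqref{eq:state} involve the matrix only through $\mF$ and $\mG$. Consequently, the
deflation state for $\mA_{i-1}$ that is produced by cycle $i-1$ is also a deflation
state for $\mA_i$. By induction, cycle $i$ is well defined and is an exact cycle for
$\mA_i$.

Proposition~\ref{prop:cycle} therefore applies to each cycle with the same $\mu$. The
numbers $g_i$ telescope as in the proof of Theorem~\ref{thm:main}, and their sum is
$\nu_\mu(\mTh_s)\le\nu_\mu(\mA_s)\le j$. Hence
$\|\vr_s\|\le\rho(\mu)^{s(p-10)-2j}\|\vf\|$.

It remains to compare $\vr_s$ with the true residual. From
$\vr_i=\vr_{i-1}-\mK(\mA_i)\vd_i$ we obtain
\[
\vf-\mK\vz_s=\vr_s+\sum_{i=1}^s\bigl(\mK(\mA_i)-\mK\bigr)\vd_i,\qquad
\|\mK(\mA_i)-\mK\|=\|\mD_i\| .
\]
The least squares residual $\vr_i$ is orthogonal to $\mK(\mA_i)\vd_i$, so
\[
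\|\vd_i\|^2\le\|\mK(\mA_i)\vd_i\|^2=\|\vr_{i-1}\|^2-\|\vr_i\|^2 .
\]
The Cauchy--Schwarz inequality yields $\sum_i\|\vd_i\|\le\sqrt s\,\|\vf\|$, and the
claim follows.
\end{proof}

\begin{remark}\label{rem:fp}
Rounding errors in the products make $\delta$ proportional to the unit roundoff times
$\sigma_1$. The largest singular values enter Theorem~\ref{thm:inexact} only in this
way. The theorem is not a complete floating-point analysis, because the
orthogonalizations and the small dense problems are assumed exact. In particular,
$[\,\mU\ \ \mA\mV\,]$ is nearly rank deficient when a triplet is very accurate, so a
floating-point code must make rank decisions in \eqref{eq:proj}. We do not analyze
their effect.
\end{remark}

\section{Multiple right-hand sides}\label{sec:mrhs}

Proposition~\ref{prop:cycle} holds for every vector $\vr$. Systems
$\mK\vz=\vf_1,\dots,\mK\vz=\vf_h$ can therefore be solved one after another by
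resetting the iterate and the residual in Algorithm~\ref{alg:trimrdr} and keeping the
deflation state. The right-hand sides may depend on earlier solutions, as they do in
time stepping.

\begin{corollary}\label{cor:mrhs}
Under the assumptions of Theorem~\ref{thm:main}, solving $h$ systems in this way to
relative residual $\varepsilon\in(0,1)$ takes in total at most
\[
\frac{p}{p-10}\bigl(2j+h\,L(\mu,\varepsilon)\bigr)+hp
\]
iterations.
\end{corollary}

\begin{proof}
We may assume that all $\vf_l$ are nonzero. The increments $g$ in
Proposition~\ref{prop:cycle} are nonnegative, and their sum over all cycles of all
systems is at most $j$. In particular, each solve terminates. Let system $l$ take
$s_l$ cycles, and let $\gamma_l$ be the sum of the increments in its first $s_l-1$
cycles. The tolerance is not met after these cycles, so \eqref{eq:onecycle} gives
$(s_l-1)(p-10)-2\gamma_l<L(\mu,\varepsilon)$. Now sum over $l$ and use
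$\sum_l\gamma_l\le j$.
\end{proof}

In the scheme of \cite{DF1}, accurate triplets are computed during the first solve
and then frozen. Corollary~\ref{cor:mrhs} does not require the first right-hand side
to reveal anything about the large singular values.

\section{Lower bounds}\label{sec:lower}

We first show that both the rate $\rho(\mu)$ and the term $2k$ in \eqref{eq:intro}
are best possible. The proof uses Nemirovsky's resisting oracle \cite{Nem}, applied
to a matrix with a prescribed residual curve in the spirit of \cite{GPS}.

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $q\ge0$, $\mu>0$, $0<\kappa<1$, and $m,n\ge2q+3$. Let
$\vf=(\ve_1,\zero)$, where $\ve_1$ is the first coordinate vector. Consider a
deterministic method that accesses $\mA$ only through at most $q$ products with $\mK$
and returns a vector $\vz$. There is a matrix $\mA\in\R^{m\times n}$ with
$\sigma_{k+1}\le\mu$ for which
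\[
\|\vf-\mK\vz\|\ge\kappa\,\rho(\mu)^{\max\{q+2-2k,\,0\}}\,\|\vf\| .
\]
Hence, in sufficiently large dimension, at least $2k+L(\mu,\varepsilon)-2$ products
are needed to guarantee relative residual $\varepsilon\in(0,1)$.
\end{theorem}

\begin{proof}
Let $\rho=\rho(\mu)$. Choose $0=t_0<1=t_1<\dots<t_{2k}=\kappa^{-2}$, and put
$t_{l+1}=t_l/\rho^2$ for $l\ge2k$. Define $a_0=0$ and, for $l\ge1$,
\[
\eta_l=\sqrt{t_l-t_{l-1}},\qquad a_l=\frac{t_l}{\eta_l\eta_{l+1}} .
\]
Then, with the last term on the left absent for $l=1$,
\begin{equation}\label{eq:chain}
a_l\eta_{l+1}-a_{l-1}\eta_{l-1}=\frac{t_l-t_{l-1}}{\eta_l}=\eta_l .
\end{equation}
For $l>2k$ we have $\eta_l^2=t_l(1-\rho^2)$ and $\eta_{l+1}=\eta_l/\rho$, so
$a_l=\rho/(1-\rho^2)=\mu/2$.

Let $\vw_1=\vf,\vw_2,\dots,\vw_{q+2}$ be orthonormal vectors that lie in
$\R^m\times\{\zero\}$ for odd indices and in $\{\zero\}\times\R^n$ for even indices.
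Define $\mA$ by
\[
\mS(\mA)=\sum_{l=1}^{q+1}a_l\bigl(\vw_{l+1}\vw_l^\top-\vw_l\vw_{l+1}^\top\bigr).
\]
Each term with $l\le2k$ involves one of $\vw_2,\vw_4,\dots,\vw_{2k}$, so these terms
contribute a matrix of rank at most $k$ to $\mA$. The remaining terms have
$a_l=\mu/2$, and their sum has norm at most $\mu$. Thus $\sigma_{k+1}\le\mu$.

We choose the $\vw_l$ while the method runs, assuming without loss of generality that
it makes exactly $q$ queries. When the $l$th query arrives, choose $\vw_{l+1}$
orthogonal to $\vw_1,\dots,\vw_l$ and to all queries so far. All later vectors will
also be orthogonal to this query. Its product with $\mK=\mJ(\mI+\mS(\mA))$ is
therefore determined by $\vw_1,\dots,\vw_{l+1}$, and we return it. Finally, choose
$\vw_{q+2}$ orthogonal to the earlier vectors, to all queries, and to $\vz$. Each
choice is subject to at most $2q+2$ linear conditions, so it is possible. All answers
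are correct for the resulting matrix.

Let $\vg=\sum_{l=1}^{q+2}(-1)^{l-1}\eta_l\vw_l$. By \eqref{eq:chain}, $\vg$ is
orthogonal to $(\mI+\mS(\mA))\vw_l$ for $l\le q+1$. The matrix $\mI+\mS(\mA)$ fixes
every vector orthogonal to all the $\vw_l$. Since $\vz\perp\vw_{q+2}$, it follows
that $\vg^\top(\mI+\mS(\mA))\vz=0$. Using $\mJ\vf=\vf$, we conclude that
\[
\|\vf-\mK\vz\|=\|\vf-(\mI+\mS(\mA))\vz\|\ge\frac{\vg^\top\vf}{\|\vg\|}
=t_{q+2}^{-1/2}\ge\kappa\,\rho^{\max\{q+2-2k,\,0\}} .
\]
If $q<2k+L(\mu,\varepsilon)-2$, the right-hand side exceeds $\varepsilon$ for $\kappa$
close to $1$.
\end{proof}

\begin{remark}
A product with $\mK$ supplies one product with $\mA$ and one with $\mA^\top$
simultaneously. If these are counted separately, as is natural for methods of
Golub--Kahan type \cite{OA}, the lower bound is unchanged and the upper bound of
Theorem~\ref{thm:main} doubles.
\end{remark}

Next we quantify the benefit of the block structure. Without it, even perfect
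deflation does not compensate for short cycles. The construction is the standard one
based on the alternation points of a Chebyshev polynomial.

\begin{proposition}\label{prop:minres}
Let $\mu>0$, $p\ge2$, and $d=\lfloor p/2\rfloor$. There are a diagonal matrix $\mA$
with $\|\mA\|=\mu$ and a vector $\vf\ne\zero$ for which MINRES \cite{PS}, applied to
$\mK\vz=\vf$ and restarted every $p$ iterations, satisfies
\[
\|\vr_s\|=\cosh\bigl(2d\arcsinh(1/\mu)\bigr)^{-s}\,\|\vf\|\qquad\text{for all }s\ge0 .
\]
Hence it needs cycles totalling at least $2\mu^2\log(1/\varepsilon)/p$ iterations to
reach relative residual $\varepsilon$.
\end{proposition}

\begin{proof}
For $0\le l\le d$ let $\lambda_l=1+\frac{\mu^2}{2}(1-\cos(l\pi/d))$. Take
$\mA=\diag(\sqrt{\lambda_l-1})$, so that $\mK$ has the eigenvalues
$\pm\sqrt{\lambda_l}$. Let $C_d$ be the Chebyshev polynomial of the first kind, and
put
\[
\gamma=C_d(1+2/\mu^2)=\cosh\bigl(2d\arcsinh(1/\mu)\bigr),\qquad
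\phi(\lambda)=\frac1\gamma\,C_d\Bigl(\frac{2+\mu^2-2\lambda}{\mu^2}\Bigr).
\]
Then $\phi(0)=1$ and $\phi(\lambda_l)=(-1)^l/\gamma$. Let $\omega_l$ be the value at
$0$ of the $l$th Lagrange polynomial for the nodes $\lambda_0,\dots,\lambda_d$. Its
sign is $(-1)^l$. Choose $\vf$ with squared component $|\omega_l|$ along each of the
two eigenvectors for $\pm\sqrt{\lambda_l}$.

The vector $\phi(\mK^2)\vf$ is orthogonal to $\mK^i\vf$ for odd $i$, by symmetry. For
$1\le e\le d$, its inner product with $\mK^{2e}\vf$ is
$(2/\gamma)\sum_l\omega_l\lambda_l^e=0$. Since $2d\le p\le2d+1$, this vector is the
MINRES residual after $p$ iterations. Its squared components are those of $\vf$
divided by $\gamma^2$, so the argument repeats in every cycle. The last assertion
follows from $\log\cosh x\le x^2/2$ and $\arcsinh(1/\mu)\le1/\mu$.
\end{proof}

Appending $k$ larger singular values to this matrix and deflating them exactly leads
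back to the same system. For fixed $p\ge11$ and $k$, the worst-case iteration count of
exactly deflated restarted MINRES is thus at least quadratic in $\sigma_{k+1}$, while
that of TriMR-DR is linear. This comparison concerns polynomials in the symmetric
matrix $\mK$. It does not apply to methods that work with $\mJ\mK$ or that carry
further search directions across restarts.

\section{Concluding remarks and future work}\label{sec:conclusion}

We have constructed a deflated restart for TriMR in which the search space keeps its
block form and the deflated system remains SQD. In exact arithmetic, with $O(p+k)$
stored vectors and $p\ge11$, the method meets the deterministic lower bound for
matrices with $k$ large elliptic singular values up to the factor $p/(p-10)$ and an
additive $O(p)$ iterations. The bound holds from the first cycle and for every
right-hand side. It changes continuously under errors in the products when the other
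operations are exact.

Several questions remain. We have reported no numerical experiments, and a
floating-point implementation has to address the rank decisions mentioned in
Remark~\ref{rem:fp}. The constant ten is probably not the smallest possible. The
retained triplets serve the linear solver, and we do not claim that they converge to
elliptic singular triplets. Finally, when all elliptic singular values are large, as
for weakly regularized saddle-point systems, the smallest ones also govern the
convergence. Our bounds take no advantage of a lower bound on them, and a version of
Theorem~\ref{thm:main} that does would be useful.

\end{document}
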